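# Smooth Constraint Functions, Linear Focusing and the Rate of the Simultaneous Sub-gradient Projection Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Linear convergence of the simultaneous sub-gradient projection algorithm (SSPA) for the multiple-sets split feasibility problem is obtained from a linear focusing condition on the convex functions that represent the sets. We ask how smooth these functions can be. The step sizes stay in a compact subinterval of $(0,\min\{1,\|A\|^{-2}\})$, where $A$ is the operator of the problem. In Euclidean space, a closed convex set has a linearly focusing $C^\infty$ representation if and only if it is affine, or has nonempty interior and $C^\infty$ boundary. For a single set with nonempty interior whose boundary is not $C^k$, with $A=I$ and constant step size $\gamma$, the best convergence factor over all $C^k$ representations is exactly $(1-\gamma)^{1/k}$. However, two suitable $C^\infty$ functions per set give linear convergence on every boundedly linearly regular finite-dimensional problem. This remedy fails in infinite dimensions. Let the only constraint be that $Ax$ lies in the positive cone of $\ell^2$ or $L^2[0,1]$, with $A$ surjective. For every finite family of twice Fréchet differentiable representations and every positive sequence $\delta_n\to0$, the error from a generic initial point is not $O(\delta_n)$, although a $C^{1,1}$ representation gives a linear rate.

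**Keywords:** linear convergence; linear focusing; multiple-sets split feasibility problem; sub-gradient projection; smooth convex function; arbitrarily slow convergence

## 1. Introduction

Consider real Hilbert spaces $H_1,H_2$, a bounded linear operator $A:H_1\to H_2$, and nonempty closed convex sets $C_i\subseteq H_1$, $Q_i\subseteq H_2$. The multiple-sets split feasibility problem (MSSFP for short) asks for a point of

$$S:=\{x\in H_1: x\in C_i,\ Ax\in Q_i,\ i=1,\dots,t\}. \tag{1}$$

It was introduced in [1] for $t=1$ and in [2] in general. We assume throughout that $S\ne\emptyset$.

Byrne's CQ algorithm [3] uses exact projections. To avoid them, Yang [4] and Censor et al. [5] wrote $C_i=\{c_i\le0\}$ and $Q_i=\{q_i\le 0\}$ with convex functions, and projected onto the half-spaces obtained by linearization. For a differentiable $q$, this moves $y$ to $y-R_q(y)$, where

$$R_q(y):=\frac{q(y)}{\|\nabla q(y)\|^2}\nabla q(y)\ \text{ if } q(y)>0,\qquad R_q(y):=0\ \text{ otherwise.}$$

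Tian, Shi and Chen [6] studied the simultaneous sub-gradient projection algorithm (SSPA for short)

$$x_{n+1}=x_n-\gamma_n\sum_{i=1}^t\alpha_i\big[R_{c_i}(x_n)+A^*R_{q_i}(Ax_n)\big], \tag{2}$$

where $\alpha_i>0$ and $\sum_i\alpha_i=1$. We impose their asymptotic step size restriction at every iteration, so the prescribed sequence $\{\gamma_n\}$ always satisfies

$$0<\gamma_-\le\gamma_n\le\gamma_+<\min\{1,\|A\|^{-2}\}. \tag{3}$$

Besides regularity of the sets, their linear convergence theorem assumes *linear focusing*, a notion of Bauschke and Borwein [7]: for some $\beta>0$,

$$\|R_{q_i}(Ax_n)\|\ge\beta\, d_{Q_i}(Ax_n)\quad\text{for all } i,n. \tag{4}$$

Condition (4) depends on the functions, and not only on the sets. It is usually verified through Slater's condition [7,8], and more general frameworks take its analogue as a hypothesis on the operators [9]. It can always be arranged, since $q=d_Q^p$ gives $R_q=(I-P_Q)/p$ [10], but this $q$ is in general not twice differentiable. Smoothness can also always be arranged in separable spaces: Azagra and Ferrera [11] proved that every closed convex set is then the zero set of a nonnegative $C^\infty$ convex function. This suggests a question that we have not found in the literature.

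*Can smoothness and linear focusing be arranged together, and what does smoothness cost in the rate of convergence?*

We give four answers.

1. In $\mathbb R^m$, only affine subspaces and sets with nonempty interior and $C^\infty$ boundary have a linearly focusing $C^\infty$ representation. Outside the corresponding $C^k$ class, the supremum of the focusing constants of $C^k$ representations is $1/k$ (Theorem 1).
2. Take one set in $\mathbb R^m$ with nonempty interior whose boundary is not $C^k$, with $A=I$ and $\gamma_n=\gamma$. The best convergence factor of a $C^k$ representation is $(1-\gamma)^{1/k}$, and it is attained (Theorem 2). For $k\ge2$, this is smaller than the factor $1-\gamma/k$ suggested by the focusing constant.
3. In finite dimensions, listing each set twice, with two suitable $C^\infty$ functions, gives linear convergence under bounded linear regularity alone (Theorem 3).
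4. For a class of cones in infinite dimensions, and surjective $A$, every finite family of twice Fréchet differentiable representations makes the algorithm arbitrarily slow, although the problem is linearly regular (Theorem 4).

The lower bounds in Theorems 1 and 2 are relatives of the classical slowdown of Newton's method at a multiple root. Our constructions use a variant of Lieberman's regularized distance [12]. The closest precedents of Theorem 4 are the obstructions to approximation in Hilbert space found by Wells [13] and by Nemirovskii and Semenov [14]. We borrow their idea of spreading a vector over many small coordinates. Their results concern uniformly continuous second derivatives, whereas convexity lets us dispense with uniformity. For alternating projections onto two subspaces, arbitrarily slow convergence occurs only when linear regularity fails [15]. In Theorem 4, it is caused by the representation alone.

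Section 2 contains the definitions and auxiliary constructions. Section 3 proves the four theorems, and Section 4 gives explicit examples.

## 2. Preliminaries

We write $d_Q$ and $P_Q$ for the distance from and the projection onto $Q$. The letter $M$ denotes constants that may change from line to line. Put

$$\pi_n:=\prod_{j=0}^{n-1}(1-\gamma_j\|A\|^2).$$

The *model problem* for $Q\subseteq\mathbb R^m$ is (1) with $H_1=H_2=\mathbb R^m$, $A=I$, $C_i=\mathbb R^m$ and $Q_i=Q$ for all $i$. With exact projections, its iterates satisfy $d_Q(x_n)=\pi_nd_Q(x_0)$.

**Definition 1.** A *representation* of a nonempty closed convex set $Q$ in a Hilbert space $H$ is a continuous convex function $q:H\to\mathbb R$ with $Q=\{q\le0\}$. A finite family of differentiable representations $q_1,\dots,q_t$ of $Q$ is *$\beta$-focusing* on a set $U$ if

$$\max_i\|R_{q_i}(y)\|\ge\beta\,d_Q(y)\quad\text{for all }y\in U.$$

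The family is *linearly focusing* if, on each bounded set, this holds with some $\beta>0$.

**Definition 2.** The MSSFP is *boundedly linearly regular* if, on each bounded subset of $H_1$, there is $\kappa$ such that

$$d_S(x)\le\kappa\max_i\max\{d_{C_i}(x),\,d_{Q_i}(Ax)\}.$$

For $t=1$ and $C_1=H_1$, this is the definition in [6]. In general we require the inequality also outside $\bigcap_iC_i$, because the iterates may leave that set.

The first lemma collects standard estimates; compare [6,7].

**Lemma 1.** *Let $\{x_n\}$ be generated by (2) with $C^1$ representations, and put*

$$\Delta_n:=\sum_i\alpha_i\big(\|R_{c_i}(x_n)\|^2+\|R_{q_i}(Ax_n)\|^2\big).$$

*(i) The sequence is bounded and $\Delta_n\to0$. If $\liminf d_S(x_n)=0$, it converges to some $x^*\in S$, and $\|x_n-x^*\|\le2d_S(x_n)$. This is always the case in the model problem.*

*(ii) If $\Delta_n\ge c'd_S^2(x_n)$ for some $c'>0$ and all $n$, then $\{x_n\}$ converges linearly to a solution.*

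*(iii) If $C_i=H_1$ and $Q_i=Q$ for all $i$, then $d_Q(Ax_n)\ge\pi_nd_Q(Ax_0)$.*

**Proof.** Convexity gives $\langle R_q(y),y-z\rangle\ge\|R_q(y)\|^2$ for $z\in Q$. In particular, $\|R_q(y)\|\le d_Q(y)$. Expanding the square in (2), we obtain

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-c\,\Delta_n\quad(z\in S),\qquad c:=2\gamma_-\big(1-\gamma_+\max\{1,\|A\|^2\}\big)>0.$$

Hence $\{x_n\}$ is bounded, $\Delta_n\to0$, $d_S(x_n)$ is nonincreasing, and $\|x_l-x_n\|\le 2d_S(x_n)$ for $l\ge n$. In the model problem, $R_{q_1}$ is continuous and nonzero outside $Q$, so every cluster point belongs to $Q$. This proves (i). Taking $z=P_Sx_n$ proves (ii). Finally, (iii) follows from $\|Ax_{n+1}-Ax_n\|\le\gamma_n\|A\|^2d_Q(Ax_n)$. □

In Lemmas 2–4, $Q\subsetneq\mathbb R^m$ is nonempty, closed and convex, and $\varepsilon\in(0,1/4]$. Define

$$\ell(s):=\log(e+1/s),\qquad h(s):=\varepsilon s/\ell(s)\quad(s>0),\qquad h(0):=0.$$

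We have $h(s)=\varepsilon sF(1/s)$ with the convex function $F(\tau)=1/\log(e+\tau)$, so $h$ is convex. It follows that $0\le h'\le\varepsilon$ and $h'(s)\le h(2s)/s\to0$ as $s\to0$. Also, $|h^{(j)}(s)|\le M_js^{1-j}$ for $0<s\le1$.

The next lemma adapts the implicit construction of [12].

**Lemma 2.** *There is a convex function $\rho:\mathbb R^m\to[0,\infty)$, of class $C^\infty$ outside $Q$, such that:*

*(i) $d_Q\le\rho\le d_Q+h(\rho)$; in particular, $\rho\le2d_Q$, and $\rho/d_Q\to1$ as $d_Q\to0$;*

*(ii) $\|\nabla\rho\|\le(1-h'(\rho))^{-1}\le(1-\varepsilon)^{-1}$ outside $Q$;*

*(iii) $\|D^j\rho\|\le M_j\,h(\rho)^{1-j}$ for $j\ge1$, wherever $0<\rho\le1$;*

*(iv) for $x\notin Q$ and $0\le\sigma\le d_Q(x)$, with $\omega(s):=2\sqrt{2h'(s)}$,*

$$\rho\Big(x-\sigma\frac{\nabla\rho(x)}{\|\nabla\rho(x)\|^2}\Big)\le\rho(x)-\big(1-\omega(\rho(x))\big)\sigma.$$

**Proof.** Let $\varphi$ be an even $C^\infty$ probability density supported in the unit ball, and put

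$$G(x,w):=\int d_Q(x-wz)\varphi(z)\,dz.$$

This function is jointly convex and 1-Lipschitz in each variable. It is even in $w$, hence nondecreasing for $w\ge0$, and $G(x,0)=d_Q(x)$. For $w>0$ it is smooth, and its derivatives of order $j\ge1$ are $O(w^{1-j})$. To see this, differentiate the kernel $w^{-m}\varphi((x-y)/w)$. Its derivatives have integral zero, so $d_Q(y)$ may be replaced by $d_Q(y)-d_Q(x)=O(w)$.

The function $\Phi(x,s):=G(x,h(s))-s$ is convex on $\mathbb R^m\times[0,\infty)$. It satisfies $\Phi(x,0)=d_Q(x)$ and $\partial_s\Phi\le-1+h'(s)\le-1/2$ for $s>0$. Thus $\Phi(x,\cdot)$ has a unique zero $\rho(x)$. The epigraph of $\rho$ is $\{\Phi\le0\}$, so $\rho$ is convex. The inequalities $d_Q(x)\le G(x,w)\le d_Q(x)+w$ give (i). The implicit function theorem gives smoothness and (ii).

Since $h(s)\le s$, the chain rule shows that the derivatives of $\Phi$ of order $j\ge1$ are $O(h(s)^{1-j})$ for $s\le1$. Differentiating $\Phi(x,\rho(x))=0$ repeatedly and using $|\partial_s\Phi|\ge1/2$, we obtain (iii) by induction on $j$.

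For (iv), put $u=(x-P_Qx)/d_Q(x)$ and $g=\nabla\rho(x)$. The convex function $\tau\mapsto\rho(P_Qx+\tau u)$ vanishes at $0$ and is at least $\tau$. Its slope is therefore at least $1$ for $\tau>0$. Hence $\rho(x-\sigma u)\le\rho(x)-\sigma$ and $\langle g,u\rangle\ge1$. By (ii),

$$\Big\|\frac g{\|g\|^2}-u\Big\|^2=1-\frac{2\langle g,u\rangle-1}{\|g\|^2}\le2h'(\rho(x)).$$

Since $\rho$ is convex and $\rho\le2d_Q$, it is 2-Lipschitz, and (iv) follows. □

A *profile* is a continuous convex function $\chi$ on $[0,\infty)$ with $\chi(0)=0$ that is positive and $C^\infty$ on $(0,\infty)$. Then $q=\chi\circ\rho$ is a representation of $Q$. With $L(s):=\chi(s)/\chi'(s)\in(0,s]$, we have, outside $Q$,

$$R_q=L(\rho)\frac{\nabla\rho}{\|\nabla\rho\|^2},\qquad\|R_q\|\ge(1-\varepsilon)L(\rho). \tag{5}$$

We shall need profiles that are affine on long intervals. Fix a convex $C^\infty$ function $\psi$ with $\psi(\tau)=0$ for $\tau\le-1$ and $\psi(\tau)=\tau$ for $\tau\ge1$. Take an infinite set $J$ of positive integers and positive sequences with

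$$r_{j+1}\le r_j/4,\qquad w_j\le r_j/4,\qquad a_{j+1}\le a_j/4,$$

and put

$$\chi(s):=\sum_{j\in J}a_jw_j\,\psi\Big(\frac{s-r_j}{w_j}\Big). \tag{6}$$

The $j$th term lies between $0$ and $a_js$. It vanishes to the left of $I_j:=[r_j-w_j,r_j+w_j]$ and equals $a_j(s-r_j)$ to the right of $I_j$. Near any $s>0$, all but finitely many terms are affine, so $\chi$ is a profile.

**Lemma 3.** *Let $k\ge1$. If a profile satisfies*

$$s^{i-k}\ell(s)^k\chi^{(i)}(s)\to0\quad\text{as }s\to0,\qquad i=0,\dots,k, \tag{7}$$

*then $\chi\circ\rho\in C^k(\mathbb R^m)$. The profile (6) satisfies (7) whenever*

$$a_jw_j^{1-k}\ell(r_j)^k\to0. \tag{8}$$

**Proof.** Let $q=\chi\circ\rho$. As $d_Q\to0$ outside $Q$, we have $q=o(d_Q^k)$. By the chain rule and Lemma 2(iii),

$$\|D^iq\|\le M\sum_{l=1}^i|\chi^{(l)}(\rho)|\,h(\rho)^{l-i}=o(d_Q^{\,k-i}),\qquad1\le i\le k.$$

Extend these derivatives by zero on $Q$. The extensions are continuous. Those of order less than $k$ are $o(d_Q)$, so they have derivative zero at each point of $Q$. Hence $q\in C^k$.

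For (6), suppose that $r_j-w_j\le s<r_{j-1}-w_{j-1}$. Near $s$, the terms of index less than $j$ vanish and those of index greater than $j$ are affine. Therefore

$$\chi(s)\le2a_js,\qquad\chi'(s)\le2a_j,\qquad|\chi^{(i)}(s)|\le M_ia_jw_j^{1-i}\quad(i\ge2). \tag{9}$$

Since $s\ge w_j$ and $\ell(s)\le2\ell(r_j)$, (8) implies (7). □

**Lemma 4.** *Apply (2) to the model problem with $C^1$ representations $q_i=\chi_i\circ\rho$ and $x_0\notin Q$. Put $s_n=\rho(x_n)$ and $L_i=\chi_i/\chi_i'$. Then $s_n>0$, $s_n\to0$ and $\log(1/s_n)=O(n)$. Moreover, for all $n$ beyond some $n_0$,*

$$s_{n+1}\le s_n-\gamma_n'\sum_i\alpha_iL_i(s_n),\qquad\text{where }\ \gamma_-/2\le\gamma_n'\le\gamma_n,\quad\gamma_n-\gamma_n'\to0. \tag{10}$$

**Proof.** The first assertions follow from Lemma 1(i),(iii) and Lemma 2(i). By (5), the step has the form in Lemma 2(iv), with $\sigma=\gamma_n\sum_i\alpha_iL_i(s_n)\le\gamma_+s_n$. For large $n$, this is at most $d_Q(x_n)$, because $s_n/d_Q(x_n)\to1$. Take $\gamma_n'=\gamma_n(1-\omega(s_n))$. □

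The last lemma is infinite-dimensional. For an orthonormal sequence $\{e_j\}$, let $E_\nu$ be the closed convex cone generated by $\{e_j:j\ge\nu\}$. The maximality argument below is of the Brezis–Browder type [16].

**Lemma 5.** *Let $f:H\to\mathbb R$ be convex and twice Fréchet differentiable, with $\langle\nabla f(y),e_j\rangle\ge0$ for all $y$ and $j$. For all $r,\eta>0$ and $\nu\ge1$, there is $w\in E_\nu$ such that*

$$\|w\|=r\qquad\text{and}\qquad f(w)\le f(0)+\eta r^2.$$

**Proof.** The set

$$D:=\{w\in E_\nu:\|w\|\le r,\ f(w)\le f(0)+\eta\|w\|^2\}$$

is closed and contains $0$. Write $v\preceq w$ if $w-v\in E_\nu$. For $v\preceq w$ in $D$, we have $\|w-v\|^2\le\|w\|^2-\|v\|^2$. Starting with $v_0=0$, choose $v_{i+1}\in D$ such that $v_i\preceq v_{i+1}$ and

$$\|v_{i+1}\|^2\ge\sup\{\|v\|^2:v\in D,\ v_i\preceq v\}-2^{-i}.$$

This is a Cauchy sequence. Its limit $w$ is maximal in $D$, since $w\preceq v\in D$ implies $\|v\|\le\|w\|$, and hence $v=w$.

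Suppose that $\|w\|<r$. Since $\nabla f$ is Fréchet differentiable at $w$, there is $\tau\in(0,r-\|w\|)$ such that

$$\|\nabla f(w+\tau e)+\nabla f(w-\tau e)-2\nabla f(w)\|\le\eta\tau/2\quad\text{for all unit vectors }e.$$

Choose $j\ge\nu$ with $\langle\nabla f(w),e_j\rangle\le\eta\tau/4$. As $\langle\nabla f(w-\tau e_j),e_j\rangle\ge0$, we get $\langle\nabla f(w+\tau e_j),e_j\rangle\le\eta\tau$. By convexity,

$$f(w+\tau e_j)\le f(w)+\eta\tau^2\le f(0)+\eta\|w+\tau e_j\|^2.$$

Thus $w+\tau e_j\in D$, which contradicts maximality. Hence $\|w\|=r$. □

## 3. Main Results

For $1\le k\le\infty$, call a nonempty closed convex set $Q\subseteq\mathbb R^m$ *$C^k$-smooth* if it is an affine subspace, or if it has nonempty interior and its boundary is a $C^k$ hypersurface.

If a $C^k$ representation $q$ takes a negative value, then $\nabla q\ne0$ on $\{q=0\}$, so $Q$ is $C^k$-smooth. Consequently,

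$$\text{every }C^k\text{ representation of a set that is not }C^k\text{-smooth is nonnegative.} \tag{11}$$

In the existence statements below, the case $Q=\mathbb R^m$ is settled by $q=0$, and we omit it from the proofs.

**Theorem 1.** *Let $Q\subseteq\mathbb R^m$ be nonempty, closed and convex, and let $k\ge1$ be an integer.*

*(i) For every $\beta\in(0,1/k)$, $Q$ has a $C^k$ representation that is $\beta$-focusing on $\mathbb R^m$.*

*(ii) If $Q$ is not $C^k$-smooth, no $C^k$ representation is $(1/k)$-focusing on a neighborhood of any relative boundary point of $Q$.*

*(iii) $Q$ has a linearly focusing $C^\infty$ representation if and only if it is $C^\infty$-smooth.*

**Proof.** (i) Choose $p>k$ and $\varepsilon$ with $(1-\varepsilon)/p\ge\beta$. The profile $\chi(s)=s^p$ satisfies (7) and has $L(s)=s/p$. Now apply (5) and $\rho\ge d_Q$.

(ii) Let $q\ge0$ be a $C^k$ representation that is $\beta$-focusing near a relative boundary point $z$. Choose a unit outer normal $u$ to $Q$ at $z$ that is parallel to the affine hull of $Q$. Put $\theta(s)=q(z+su)$, and note that $d_Q(z+su)=s$ for $s>0$.

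The restriction of $q$ to the affine hull vanishes on the relative interior of $Q$. By continuity, its derivatives up to order $k$ vanish at $z$. Hence $\theta(s)=o(s^k)$. On the other hand, on some interval $(0,s_0]$,

$$\theta'(s)\le\|\nabla q(z+su)\|\le\frac{\theta(s)}{\beta s}.$$

Integration gives $\theta(s)\ge\theta(s_0)(s/s_0)^{1/\beta}$. Therefore $\beta<1/k$. By (11), this proves (ii).

(iii) If $Q$ is not $C^\infty$-smooth, it has a relative boundary point, and every $C^\infty$ representation is nonnegative. The preceding argument gives $\beta<1/k$ for every $k$, which is impossible.

If $Q$ is affine, take $q=d_Q^2$. In the remaining case, we may assume that $0\in\operatorname{int}Q$. Rays from $0$ meet the boundary transversally, so the gauge $\mu$ of $Q$ is $C^\infty$ where it is positive. Thus $q=\psi(4\mu-3)-1$ is a $C^\infty$ representation with $q(0)=-1$. For $y\notin Q$, convexity gives $y/(1+q(y))\in Q$. Hence

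$$d_Q(y)\le\|y\|\,q(y)=\|y\|\,\|\nabla q(y)\|\,\|R_q(y)\|,$$

and $q$ is linearly focusing. □

Failure of a sufficient condition does not by itself exclude fast convergence. The next theorem concerns the iterates themselves.

**Theorem 2.** *Let $t=1$, $C_1=H_1$ and $Q_1=Q$, and let $k\ge1$ be an integer.*

*(i) Suppose that $Q$ or $S$ has nonempty interior, and let $q\ge0$ be a $C^k$ representation of $Q$. For every $x_0\notin S$ and $z\in S$,*

$$\|x_n-z\|/\pi_n^{1/k}\to\infty.$$

*If $q$ is moreover $C^\infty$, no sequence (2) starting outside $S$ converges linearly to a solution.*

*(ii) Every nonempty closed convex $Q\subseteq\mathbb R^m$ has a $C^k$ representation such that, in the model problem, for every $x_0$ and all step sizes satisfying (3),*

$$\|x_n-x^*\|\le\pi_n^{1/k-o(1)},\qquad\text{where }x^*=\lim x_n.$$

*(iii) Given a positive sequence $\delta_n\to0$, every such $Q$ has a $C^\infty$ representation for which, in the setting of (ii), $\|x_n-x^*\|\le e^{-\delta_nn}$ for all large $n$.*

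**Proof.** (i) If $q(Ax_n)>0$, the gradient inequality gives

$$q(Ax_{n+1})\ge q(Ax_n)\Big(1-\gamma_n\frac{\|A^*\nabla q(Ax_n)\|^2}{\|\nabla q(Ax_n)\|^2}\Big).$$

By induction, $q(Ax_n)\ge\pi_nq(Ax_0)>0$.

A closed convex set with nonempty interior is the closure of its interior. Since $q=0$ on $Q$, either hypothesis implies that the derivatives of $q\circ A$ up to order $k$ vanish on $S$. Thus $q(Ax)=o(\|x-z\|^k)$ as $x\to z$. If $\|x_n-z\|^k=O(\pi_n)$ along a subsequence, then $x_n\to z$ and $q(Ax_n)=o(\pi_n)$ along it, a contradiction.

If $q\in C^\infty$ and $\|x_n-z\|=O(\sigma^n)$, it follows that $\sigma^k\ge1-\gamma_+\|A\|^2>0$ for every $k$. Hence $\sigma\ge1$.

We prove (ii) and (iii) together, in three steps.

*Step 1: the representation.* In (6), let $J$ contain all positive integers, and take

$$r_j=e^{-j^2},\qquad a_j=e^{-b_j},\qquad w_j=r_ja_{j+1}/a_j.$$

Both choices of $b_j$ below satisfy $b_{j+1}-b_j\ge2$, so these sequences are admissible.

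For (ii), put $b_j=(k-1)j^2+2k^2j$. Then

$$\log(a_jw_j^{1-k})=-(4k-2)j+O(1),$$

and (8) holds.

For (iii), put $b_j=p_jj^2$, where $p_j\ge1$ is nondecreasing and tends to infinity so slowly that $p_{j+1}-p_j\le1/j$ and $p_j\delta_j\to0$. Then $b_{j+1}-b_j=O(p_jj)$. For each fixed $k$,

$$\log(a_jw_j^{1-k})=-(1-o(1))p_jj^2,$$

so (8) holds for every $k$. In both cases, $q=\chi\circ\rho$ has the required smoothness by Lemma 3.

*Step 2: the decrease of $q$.* Let $x_0\notin Q$, and use the notation of Lemma 4. For $s\ge r_j-w_j$,

$$\chi(s)\ge a_{j+1}(s-r_{j+1})\ge a_{j+1}r_j/2. \tag{12}$$

Since $\chi'\le 2a_j$ on $I_j$, we have $L\ge w_j/4$ there. By (10), the sequence $\{s_n\}_{n\ge n_0}$ is decreasing, and a step from $I_j$ decreases it by at least $\gamma_-w_j/8$. Thus at most $2+16/\gamma_-$ of the intervals $[s_{n+1},s_n]$, $n\ge n_0$, meet a given $I_j$.

Since $\log(1/s_N)=O(N)$, only $O(\sqrt N)$ of the $I_j$ meet $[s_N,\infty)$. Hence, for all but $O(\sqrt N)$ indices $n\in[n_0,N)$, the function $\chi$ is affine on $[s_{n+1},s_n]$. For these indices, (10) gives

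$$\chi(s_{n+1})=\chi(s_n)-\chi'(s_n)(s_n-s_{n+1})\le(1-\gamma_n')\chi(s_n).$$

For the other indices, $\chi(s_{n+1})\le\chi(s_n)$. Since $\gamma_n-\gamma_n'\to0$ and $\gamma_+<1$, we obtain

$$\chi(s_N)\le\pi_Ne^{o(N)}. \tag{13}$$

*Step 3: the distance.* For large $N$, define $j=j(N)$ by $r_j\le s_N<r_{j-1}$. Then $j\to\infty$ and $j=O(\sqrt N)$. Since $\log(1/\pi_N)\ge\gamma_-N$, (12) and (13) give

$$b_{j+1}+j^2\ge(1-o(1))\log(1/\pi_N),\qquad\text{while}\qquad\log(1/s_N)>(j-1)^2.$$

In case (ii), $b_{j+1}+j^2=(k+o(1))(j-1)^2$. The claim follows from $\|x_N-x^*\|\le2s_N$.

In case (iii), $b_{j+1}+j^2\le3p_N(j-1)^2$ for large $N$, so $\log(1/s_N)\ge\gamma_-N/(4p_N)$. Eventually,

$$\|x_N-x^*\|\le2s_N\le\sqrt{s_N}\le e^{-\gamma_-N/(8p_N)}\le e^{-\delta_NN}.\qquad\square$$

Combining Theorem 2 with (11), we obtain the exact cost of smoothness.

**Corollary 1.** *Let $Q\subseteq\mathbb R^m$ be closed and convex with nonempty interior, and suppose that it is not $C^k$-smooth. Consider the model problem with $t=1$, $\gamma_n=\gamma\in(0,1)$ and $x_0\notin Q$. Every $C^k$ representation satisfies*

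$$\liminf_{n\to\infty}\|x_n-x^*\|^{1/n}\ge(1-\gamma)^{1/k}.$$

*For one $C^k$ representation, independent of $x_0$ and $\gamma$, the limit exists and equality holds.*

The profile (6) produces short steps only near the points $r_j$. Two profiles can have their short steps at different distances from the set, and a simultaneous algorithm profits from whichever step is long.

**Theorem 3.** *Let $\beta\in(0,1)$. Every nonempty closed convex $Q\subseteq\mathbb R^m$ has a pair of $C^\infty$ representations with the following properties.*

*(i) The pair is $\beta$-focusing on $\mathbb R^m$.*

*(ii) In the model problem with $t=2$, for all initial points, weights and step sizes satisfying (3), we have $\|x_n-x^*\|\le\pi_n^{1-o(1)}$.*

*Moreover, suppose that $H_1,H_2$ are finite-dimensional and that (1) is boundedly linearly regular. List each $(C_i,Q_i)$ twice, and represent the two copies of each set by such a pair. Then the SSPA converges linearly to a solution from every initial point.*

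**Proof.** Choose $\varepsilon\le1/4$ with $(1-\varepsilon)(1-2\varepsilon)\ge\beta$, and put

$$r_j=\varepsilon^{j^2},\qquad w_j=r_j/4,\qquad a_j=r_j^{\,j}\qquad(j\ge1).$$

Define $\chi_1$ by (6) with the odd indices, and $\chi_2$ with the even indices. Condition (8) holds for every $k$, so $q_i=\chi_i\circ\rho$ is $C^\infty$.

Set $r_0=r_{-1}=\infty$. Suppose that $i\equiv j\pmod2$ and $2r_j\le s\le r_{j-2}/2$. Near $s$, the function $\chi_i$ is the sum of $a_l(s-r_l)$ over $l=j,j+2,\dots$. Therefore

$$L_i(s)\ge s-r_j\qquad(i\equiv j\ (\mathrm{mod}\ 2),\ \ 2r_j\le s\le r_{j-2}/2). \tag{14}$$

(i) Given $s>0$, choose $j\ge1$ with $r_j/2\le s<r_{j-1}/2$. Applying (14) with $j+1$, we get

$$\max\{L_1(s),L_2(s)\}\ge s-r_{j+1}\ge(1-2\varepsilon)s. \tag{15}$$

Now use (5).

(ii) Let $x_0\notin Q$. By (10) and (15), $s_{n+1}\le(1-c)s_n$ for some $c>0$ and all $n\ge n_0$. Fix $\Lambda\ge2$. The number of terms $s_n$ in $[r_j/2,\Lambda r_j]$ is then bounded independently of $j$. Since $\log(1/s_N)=O(N)$, only $O(\sqrt N)$ of the first $N$ terms lie in these intervals.

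Any other term satisfies $\Lambda r_j<s_n<r_{j-1}/2$ for some $j$. Applying (14) with $j$ and with $j+1$ gives $L_i(s_n)\ge(1-1/\Lambda)s_n$ for both $i$. Hence (10) yields

$$\log s_N\le\log\pi_N+\frac{N}{(1-\gamma_+)\Lambda}+o(N).$$

As $\Lambda$ is arbitrary, (ii) follows.

For the last assertion, the iterates are bounded by Lemma 1(i). Property (i) and Definition 2 give $\Delta_n\ge(\min_i\alpha_i)\beta^2\kappa^{-2}d_S^2(x_n)$, and Lemma 1(ii) applies. □

We now show that no such remedy exists in infinite dimensions. Consider a closed convex cone $K\subseteq H_2$ for which there is an orthonormal sequence $\{e_j\}$ with

$$-e_j\in K\qquad\text{and}\qquad\langle e_j,z\rangle\le0\quad\text{for all }z\in K,\ j\ge1. \tag{16}$$

Examples are the positive cones of $\ell^2$ and $L^2[0,1]$, and the positive semidefinite cone in the self-adjoint Hilbert–Schmidt operators on $\ell^2$. For $-e_j$, take respectively the coordinate vectors, normalized indicators of disjoint intervals, and mutually orthogonal rank-one projections.

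**Theorem 4.** *Let $K$ satisfy (16), let $\lambda\ge0$, and put $Q=\{y:d_K(y)\le\lambda\}$. Let $A$ be surjective, and let $C_i=H_1$ and $Q_i=Q$ for all $i$. Fix the weights, and step sizes satisfying (3).*

*(i) There is $\kappa$ with $d_S(x)\le\kappa\,d_Q(Ax)$ for all $x$. With the $C^{1,1}$ representations $q_i=d_Q^2$, the SSPA converges linearly from every initial point.*

*(ii) Let $q_1,\dots,q_t$ be any twice Fréchet differentiable representations of $Q$, and let $\delta_n\to0$ be any positive sequence. Then*

$$\limsup_{n\to\infty}\frac{d_S(x_n)}{\delta_n}=\infty$$

*for all $x_0$ in a dense $G_\delta$ subset of the nonempty open set $H_1\setminus S$.*

**Proof.** Let $B$ be a bounded linear right inverse of $A$.

(i) The point $x-B(Ax-P_QAx)$ belongs to $S$, so we may take $\kappa=\|B\|$. Since $R_{q_i}=(I-P_Q)/2$, Lemma 1(ii) applies.

(ii) Note that $(\lambda+1)Be_1\notin S$. Fix $x_0\notin S$, $r>0$ and $N\ge1$. By Lemma 1(iii), all the points $y_n=Ax_n$ lie outside $Q$. We shall construct perturbations of norm $r$ that the first $N$ iterations almost fail to detect.

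*Step 1: the perturbations.* For $y\in H_2$ and $\tau>0$, (16) gives

$$0\ge q_i(-\tau e_j)\ge q_i(y)+\langle\nabla q_i(y),-\tau e_j-y\rangle.$$

Letting $\tau\to\infty$, we obtain $\langle\nabla q_i(y),e_j\rangle\ge0$. Consequently,

$$q_i(y+w)\ge q_i(y)\quad\text{for all }y\in H_2,\ w\in E_1. \tag{17}$$

Apply Lemma 5, with $\eta=1/\nu$, to $f(w)=\sum_{i=1}^t\sum_{n=0}^Nq_i(y_n+2w)$. By (17), no summand decreases. We therefore obtain $w_\nu\in E_\nu$ with $\|w_\nu\|=r$ and

$$q_i(y_n+2w_\nu)\to q_i(y_n)\quad\text{as }\nu\to\infty\qquad(i\le t,\ n\le N). \tag{18}$$

Since $w_\nu\in E_\nu$, this sequence converges weakly to $0$.

*Step 2: the steps are unchanged in the limit.* Fix $q=q_i$ and $y=y_n$ with $n\le N$. We claim that

$$R_q(y+w_\nu+v_\nu)\to R_q(y)\ \text{ in norm whenever }\|v_\nu\|\to0. \tag{19}$$

By (17) and convexity, for every $v$,

$$q(y+v)\le q(y+w_\nu+v)\le\tfrac12q(y+2w_\nu)+\tfrac12q(y+2v).$$

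Thus the convex functions $F_\nu(v):=q(y+w_\nu+v)-q(y)-\langle\nabla q(y),v\rangle$ satisfy

$$0\le F_\nu(v)\le\zeta_\nu+\theta(v).$$

Here $\zeta_\nu=\frac12(q(y+2w_\nu)-q(y))\to0$ by (18), and

$$\theta(v)=\tfrac12\big(q(y+2v)-q(y)\big)-\langle\nabla q(y),v\rangle=o(\|v\|)$$

does not depend on $\nu$. In particular, $q(y+w_\nu+v_\nu)\to q(y)>0$.

If $\|v_\nu\|\le\tau$, the gradient inequality and $F_\nu\ge0$ give

$$\tau\|\nabla F_\nu(v_\nu)\|\le\sup_{\|v\|\le2\tau}F_\nu(v)\le\zeta_\nu+\sup_{\|v\|\le2\tau}\theta(v).$$

Divide by $\tau$, let $\nu\to\infty$, and then let $\tau\to0$. This shows that $\nabla q(y+w_\nu+v_\nu)\to\nabla q(y)\ne0$ in norm, and (19) follows.

*Step 3: the perturbed iterates.* Let $\{x_n^\nu\}$ be generated by (2) from $x_0^\nu=x_0+Bw_\nu$. By (19) and induction on $n$,

$$\|x_n^\nu-x_n-Bw_\nu\|\to0\quad\text{as }\nu\to\infty\qquad(n\le N).$$

Put $p=y_N-P_Ky_N$. This vector lies in the polar cone of $K$, and it satisfies $\|p\|>\lambda$ and $\langle p,y_N\rangle=\|p\|^2$. By (16), $p+w_\nu$ also lies in the polar cone. Using the weak convergence of $w_\nu$, we find

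$$d_K(y_N+w_\nu)\ge\frac{\langle y_N+w_\nu,\,p+w_\nu\rangle}{\|p+w_\nu\|}\to\sqrt{\|p\|^2+r^2}.$$

Since $\|A\|d_S(x)\ge d_Q(Ax)\ge d_K(Ax)-\lambda$, it follows that

$$\liminf_{\nu\to\infty}d_S(x_N^\nu)\ge c(r):=\frac{\sqrt{\lambda^2+r^2}-\lambda}{\|A\|}>0. \tag{20}$$

The constant $c(r)$ does not depend on $N$.

*Step 4: category.* For $l\ge1$, let

$$U_l:=\{x_0\notin S:\ d_S(x_n)>l\delta_n\text{ for some }n\ge l\}.$$

Each iteration maps $H_1\setminus S$ continuously into itself, so $U_l$ is open. Given $x_0\notin S$ and a small $r>0$, choose $N\ge l$ with $l\delta_N<c(r)$. By (20), $x_0^\nu\in U_l$ for large $\nu$, and $\|x_0^\nu-x_0\|\le\|B\|r$. Hence $U_l$ is dense in $H_1\setminus S$. By Baire's theorem, $\bigcap_lU_l$ is the required set. □

For $\lambda>0$, the set $Q$ has nonempty interior. The problem then satisfies both the regularity and the interior hypotheses of [6], and only (4) fails.

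**Corollary 2.** *A real Hilbert space is finite-dimensional if and only if each of its nonempty closed convex subsets has a finite linearly focusing family of $C^2$ representations.*

**Proof.** In finite dimensions, apply Theorem 1(i). Otherwise, take an orthonormal sequence and $K=\{y:\langle y,e_j\rangle\le0\text{ for all }j\}$, which satisfies (16). With $A=I$, a linearly focusing family would give linear convergence from every initial point, by Lemma 1. This contradicts Theorem 4(ii) with $\lambda=0$ and $\delta_n=1/n$. □

Lemma 5 also has a consequence for approximation. Every convex function on $\mathbb R^m$ is a uniform limit, on the whole space, of real-analytic convex functions [17]. In infinite dimensions, even the following much weaker approximation fails.

**Corollary 3.** *If $K$ satisfies (16), there is no twice Fréchet differentiable convex function $f$ on $H_2$ with $\sup|f-d_K|<\infty$.*

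**Proof.** Such an $f$ is bounded above on the rays $\{-\tau e_j:\tau\ge0\}$. As in Step 1 above, $\langle\nabla f,e_j\rangle\ge0$ everywhere. For every $r$, Lemma 5 gives $w\in E_1$ with $\|w\|=r$ and $f(w)\le f(0)+1$. But $d_K(w)=r$ by (16), and $r$ is arbitrary. □

## 4. Examples

**Example 1.** Let $Q=\{y\in\mathbb R^m:y_i\le0\text{ for all }i\}$ with $m\ge2$. This set is not $C^1$-smooth. Consider the model problem with $\gamma_n=\gamma$ and $x_0=(1,0,\dots,0)$.

The usual $C^k$ representation is $q(y)=\sum_i\max\{y_i,0\}^p$ with $p>k$. It gives $x_n=(1-\gamma/p)^nx_0$. Table 1 compares the infimum of these factors with the optimal factor of Corollary 1.

**Table 1.** Convergence factors for $\gamma=0.9$, evaluated from the formulas.

| $k$ | Power functions: $1-\gamma/k$ | Best single $C^k$ function: $(1-\gamma)^{1/k}$ |
|---|---|---|
| 2 | 0.550 | 0.316 |
| 3 | 0.700 | 0.464 |
| 5 | 0.820 | 0.631 |
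| 10 | 0.910 | 0.794 |

A $C^\infty$ representation is $q(y)=\sum_{i:\,y_i>0}y_ie^{-1/y_i}$. Its iterates are $x_n=(\xi_n,0,\dots,0)$, where

$$\xi_{n+1}=\xi_n-\frac{\gamma\xi_n^2}{1+\xi_n}.$$

Thus $1/\xi_{n+1}-1/\xi_n\to\gamma$, and $\xi_n\sim1/(\gamma n)$. By Theorem 2(i), no other single $C^\infty$ representation gives a linear rate either. The two $C^\infty$ functions of Theorem 3 give the factor $1-\gamma$ of exact projections, which is $0.1$ in the setting of Table 1.

**Example 2.** Let $Q=\{y\in\ell^2:y_j\le0\text{ for all }j\}$ and $q(y)=\sum_j\max\{y_j,0\}^3$. This is a $C^2$ representation. Let $y$ have first coordinate $\delta>0$, followed by $N$ coordinates equal to $N^{-1/2}$ and then zeros. Then

$$d_Q(y)\ge1,\qquad\|R_q(y)\|\le\frac{\delta^3+N^{-1/2}}{3\delta^2}.$$

Letting $N\to\infty$ and then $\delta\to0$ shows that $q$ is not linearly focusing. The $N$ small coordinates carry almost all of the distance but contribute almost nothing to $q$. Theorem 4 shows that no other twice Fréchet differentiable representation of this cone, and no finite family of them, restores linear convergence from all initial points.
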